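\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\edge}{\mathfrak{e}}
\newcommand{\kap}[1]{\kappa^{(#1)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rIm}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
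\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{Sharp conditions for the operator norm of a Hermitian random matrix with correlated entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N\times N$ Hermitian random matrices whose entries have joint cumulants that decay along spanning trees with a power $s$ of the distance, with a constant $C_k$ at order $k$. Reker proved that the operator norm is at most $N^\epsilon$ with very high probability if $s>2$. We extend this to the optimal range $s\geq1$ and find the worst-case growth exponent $(1-s)/2$ for $s<1$. For $s>1$ we show that the norm is bounded if $\log C_k=O(k^2)$. If $s>1$ and $\log C_k=o(k^2)$, the spectrum approaches the support of the self-consistent density of states in Hausdorff distance, which determines the norm up to $o(1)$. Examples show that these two conclusions fail at $s=1$, and that neither growth rate can be increased.
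\end{abstract}

\noindent\textbf{AMS Subject Classification (2020):} 60B20.

\section{Introduction}
Consider $H=N^{-1/2}W$, where $W$ is a Hermitian $N\times N$ matrix with centered random entries of order one. If $W$ is a Wigner matrix with unit variance and finite fourth moment, then $\|H\|\to2$ \cite{BY}. For dependent entries, the natural candidate for the limit is the edge of the self-consistent density of states, which is determined by the covariances. A standard way to quantify the dependence is to let the joint cumulants decay with a power $s$ of the distance between the positions of the entries. Erd\H{o}s, Kr\"uger and Schr\"oder \cite{EKS} excluded eigenvalues away from the support of this density for $s>12$, assuming the decay for functions of the entries as well as for the entries themselves (see also \cite{AEKS}). Erd\H{o}s, Henheik and Riabov \cite{EHR} allow $s>2$. They require, besides non-degeneracy conditions, that each entry be independent of all but $N^{1/2-\mu}$ others. When only the cumulants of the entries are controlled, the best result we know of is due to Reker \cite{Reker}: if $s>2$, then $\|H\|\leq N^\epsilon$ with very high probability.

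More is known when the law of $W$ has additional structure. Gaussian matrices with $s>2$ are treated in \cite{AC}, and Gaussian matrices with uniformly small correlations in \cite{BMP}. The theory of intrinsic freeness \cite{BBH,BCSH,BKNPW} applies to general Gaussian matrices, and it yields the Gaussian case of Theorem~\ref{main} below. It has been carried over to sums of independent matrices \cite{BH}, to Markovian sums \cite{WS}, and to bounded functions of an i.i.d.\ field with exponentially decaying dependence \cite{BDM}. A bound on cumulants provides no such representation of $W$.

\medskip
In this paper we determine what the cumulant bounds alone imply about $\|H\|$. First, the critical exponent is $s=1$. The correlations need to be summable along a row of the matrix, but not over the whole array. (Row summability also appears in \cite{SM}, as a criterion for the limiting density of a particular long-range model to have bounded support.) Second, for $s>1$, the answer depends on how fast the constant $C_k$ in the bound on the $k$-cumulants grows. Without a restriction, the factor $N^\epsilon$ cannot be removed. If $\log C_k=O(k^2)$, the norm is bounded. If $\log C_k=o(k^2)$, it equals the self-consistent edge up to $o(1)$. Both growth rates are optimal, and both allow $C_k$ to be any power of $k!$. No independence, mixing or lower bound on the variances is needed. We do not obtain a rate of convergence, whereas \cite{AEKS,EHR,EKS} give polynomial rates under their hypotheses.

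\medskip
The assumptions are collected in Section~\ref{sect-notation} and the results in Section~\ref{sect-results}. Section~\ref{sect-setup} formulates a moment bound, which is proved in Section~\ref{sect-moments}. In Section~\ref{sect-sharp} we combine it with the three circles theorem to transfer the Gaussian results to $H$. The examples showing optimality are constructed in Section~\ref{sect-optimal}.

\subsection{Notation and Assumptions on the Model}\label{sect-notation}
Vectors are printed in boldface, $\|\cdot\|$ is the operator norm, and $\tr$ is the unnormalized trace. For a random matrix or scalar $Y$ we put $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. The letters $c,C$ stand for positive constants. They may depend on $s$, on the sequence $(C_k)$ below and on other fixed parameters, but not on $N$, which is always taken sufficiently large.

We allow a deterministic part and consider
\[
H=A+N^{-1/2}W,
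\]
where $A$ and $W$ are real symmetric or complex Hermitian. The model of \cite{Reker} has $A=0$. Fix $s>0$ and constants $C_1,C_2,\ldots\geq1$, all independent of $N$.

\begin{assumption}[A1]
The entries of $W$ are centered and have finite moments of all orders. The matrix $A$ is deterministic and $\max_a\sum_b|A_{ab}|\leq C_1$.
\end{assumption}

\begin{definition}[Cumulants]
Let $\Pi_k$ be the set of partitions of $\{1,\dots,k\}$. The joint cumulant of complex random variables $w_1,\dots,w_k$ is
\begin{equation}\label{def-cumu}
\kap{k}(w_1,\dots,w_k)=\sum_{\pi\in\Pi_k}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\prod_{j\in B}w_j.
\end{equation}
\end{definition}

Cumulants are multilinear over $\C$ and additive over independent random vectors. They determine the moments through
\begin{equation}\label{mom-cumu}
\E[w_1\cdots w_k]=\sum_{\pi\in\Pi_k}\prod_{B\in\pi}\kap{|B|}(w_j\,|\,j\in B),
\end{equation}
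see \cite{MS}. For index pairs $\alpha_j\in\{1,\dots,N\}^2$, we write $\kap{k}(\alpha_1,\dots,\alpha_k)$ for the cumulant of $W_{\alpha_1},\dots,W_{\alpha_k}$. Set
\[
d(ab,a'b')=\min\{|a-a'|+|b-b'|,\ |a-b'|+|b-a'|\},\qquad \phi(\alpha,\beta)=(1+d(\alpha,\beta))^{-s}.
\]
The function $d$ satisfies the triangle inequality, and it does not change when either pair is transposed.

\begin{assumption}[A2]
For all $k\geq2$ and all $\alpha_1,\dots,\alpha_k$,
\begin{equation}\label{tree-decay}
|\kap{k}(\alpha_1,\dots,\alpha_k)|\leq C_k\max_T\prod_{\{i,j\}\in T}\phi(\alpha_i,\alpha_j),
\end{equation}
where $T$ runs over the spanning trees of the complete graph on $\{1,\dots,k\}$.
\end{assumption}

For comparison, the decay hypothesis in \cite{Reker} is that $s>2$ and
\begin{equation}\label{reker}
|\kap{2}(\alpha,\beta)|\leq\frac{C_{\kappa,2}}{1+d(\alpha,\beta)^s},\qquad
|\kap{k}(\alpha_1,\dots,\alpha_k)|\leq C_{\kappa,k}\prod_{\{i,j\}\in T_{\min}}|\kap{2}(\alpha_i,\alpha_j)|,
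\end{equation}
where $T_{\min}$ is a spanning tree of minimal length. In the complex case this is required of the real and imaginary parts. It implies \eqref{tree-decay} with $C_k=\max\{1,C^kC_{\kappa,k}\}$. The factor $C^k$ does not affect the growth conditions used below.

\begin{example}
Let $\xi$ be a centered real symmetric Gaussian matrix with $|\E\xi_\alpha\xi_\beta|\leq\phi(\alpha,\beta)$, let $Q$ be a fixed real polynomial, and put $W_\alpha=Q(\xi_\alpha)-\E Q(\xi_\alpha)$. The $k$-cumulants are sums over connected Wick diagrams, each of which contains a spanning tree. Hence (A2) holds with $\log C_k=O(k\log k)$.
\end{example}

Finally, put $\cS[Y]=N^{-1}\E[WYW]$. For $\rIm z>0$, the matrix Dyson equation
\begin{equation}\label{MDE}
-M(z)^{-1}=z-A+\cS[M(z)]
\end{equation}
has a unique solution with $\rIm M=(M-M^*)/2\ri>0$, see \cite{HRS}. The function $N^{-1}\tr M(z)$ is the Stieltjes transform of a probability measure, the \emph{self-consistent density of states}. We denote its support by $\Sigma_N$ and set $\edge_N=\max\{|E|:E\in\Sigma_N\}$.

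\subsection{Statement of the Main Results}\label{sect-results}
Let $d_{\mathrm H}$ be the Hausdorff distance between compact subsets of $\R$, and let
\[
\Psi_N=\begin{cases}1,&s>1,\\ N^{(1-s)/2}\sqrt{\log N},&0<s\leq1.\end{cases}
\]

\begin{theorem}\label{main}
Assume (A1) and (A2) with $s>0$, and let $\epsilon,D>0$. The following statements hold for $N\geq N_0$, where $N_0$ depends only on $\epsilon$, $D$, $s$ and $(C_k)$.
\begin{itemize}
\item[(a)] We have $\P(\|H\|>N^\epsilon\Psi_N)\leq N^{-D}$.
\item[(b)] If $\log C_k=O(k^2)$, there is a constant $K$, depending only on $D$, $s$ and $(C_k)$, such that
\[
\P(\|H\|>K\Psi_N)\leq N^{-D}.
\]
\item[(c)] If $s>1$ and $\log C_k=o(k^2)$, then
\[
\P\big(d_{\mathrm H}(\spec H,\Sigma_N)>\epsilon\big)\leq N^{-D}.
\]
In particular, $\big|\|H\|-\edge_N\big|\leq\epsilon$ with probability at least $1-N^{-D}$.
\end{itemize}
\end{theorem}

The theorem of \cite{Reker} is contained in the case $s>2$ of part (a). The next result shows in which sense the hypotheses are optimal.

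\begin{theorem}\label{optimal}
Each of the following holds for some sequence of real symmetric matrices that satisfies (A1) and (A2) with $A=0$ and the given exponent $s$.
\begin{itemize}
\item[(i)] Given $0<s\leq1$: the matrix $H$ is Gaussian and $\|H\|=N^{(1-s)/2}|g|$ with $g$ standard normal. In particular, $\P(\|H\|>\Psi_N)\geq N^{-1}$ for large $N$.
\item[(ii)] Given $s>1$ and positive numbers $\epsilon_N\to0$: we have $\P(\|H\|>N^{\epsilon_N})\to1$.
\item[(iii)] Given $s>1$ and $\omega_k\to\infty$: we have $\log C_k\leq\omega_kk^2$ for large $k$, and $\|H\|\to\infty$ in probability.
\item[(iv)] Given $s>1$ and $\omega>0$: we have $\log C_k\leq\omega k^2$ for large $k$, and $\P(\|H\|>\edge_N+\delta)\to1$ for some $\delta>0$.
\end{itemize}
\end{theorem}

\begin{remark}
By (i), the scale $\Psi_N$ in Theorem~\ref{main}(b) is optimal, and part (c) fails at $s=1$. The matrices in (ii)--(iv) also satisfy \eqref{reker}, with $C_{\kappa,k}=C_k$ for $k\geq3$. Thus, under the hypotheses of \cite{Reker}, the factor $N^\epsilon$ cannot be replaced by a constant, however large $s$ is.
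\end{remark}

\subsection{Setup for the Moment Method}\label{sect-setup}
Regard $H$ as a random vector in the real vector space of Hermitian matrices. Let $G$ and $G'$ be Gaussian with the same mean and covariance as $H$, and take $H,G,G'$ independent. For $t\in\C$, define the (non-Hermitian) matrices
\[
Z=(H-A)+\ri(G'-A),\qquad H_t=G+tZ.
\]
As in the classical integral formula for Hermite polynomials, the imaginary Gaussian cancels the 2-cumulants of $Z$. The cumulants of the entries of $H_t$ are therefore
\begin{equation}\label{cumu-Ht}
A_\alpha\quad(k=1),\qquad N^{-1}\kap{2}(\alpha_1,\alpha_2)\quad(k=2),\qquad t^kN^{-k/2}\kap{k}(\alpha_1,\dots,\alpha_k)\quad(k\geq3).
\end{equation}
Let $F$ be a polynomial in the matrix entries that does not involve their conjugates. Then $f(t)=\E F(H_t)$ is a polynomial in $t$, and \eqref{mom-cumu} gives
\begin{equation}\label{endpoints}
f(0)=\E F(G),\qquad f(1)=\E F(H).
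\end{equation}

Put
\[
\Lambda=\sum_{r=1}^Nr^{-s},\qquad \gamma=\frac{\min\{s,1\}}{24}.
\]
For large $N$ we have $1\leq\Lambda\leq C\Psi_N^2$ and $\Lambda\leq N^{1-12\gamma}$.

\begin{definition}
A positive integer $n$ is \textbf{admissible} if $C_k(4k^{s+1})^k\leq N^{\gamma k}$ for all $3\leq k\leq n$.
\end{definition}

Every fixed $n$ is admissible for large $N$. Moreover, if $\log C_k\leq\omega k^2$ for all but finitely many $k$, then for large $N$
\begin{equation}\label{admissible}
\text{every }n\leq\frac{\gamma}{2\omega}\log N\text{ is admissible.}
\end{equation}
Indeed, in this range both $C_k^{1/k}$ and $4k^{s+1}$ are at most $N^{\gamma/2}$. The growth of $C_k$ enters the proof of Theorem~\ref{main} only through \eqref{admissible}.

\begin{proposition}\label{moment-bound}
Assume (A1) and (A2). There is a constant $K_0=K_0(s,C_1,C_2)\geq1$ with the following property. If $N$ is large in terms of $s$, $n$ is admissible, $|t|\leq N^\gamma$, and $j_1,\dots,j_m\geq0$ are integers with sum $j\leq n$, then
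\begin{equation}\label{key}
\big\|\E[H_t^{j_1}\otimes\dots\otimes H_t^{j_m}]\big\|\leq\big(K_0n\sqrt\Lambda\big)^j.
\end{equation}
\end{proposition}

Let $n$ be even and admissible. A Hermitian matrix $Y$ satisfies $\|Y\|^n\leq\tr Y^n$. Using \eqref{endpoints} and \eqref{key} with $m=1$ and $t\in\{0,1\}$, and then the triangle inequality for $Z$, we get
\begin{equation}\label{apriori}
\|H\|_{L^n}+\|G\|_{L^n}+\|Z\|_{L^n}\leq CN^{1/n}n\Psi_N.
\end{equation}
Theorem~\ref{main}(a) follows by Markov's inequality, with a fixed even $n>(D+2)/\epsilon$.

\medskip
For parts (b) and (c) we need $n$ of order $\log N$, and the factor $n$ in \eqref{key} is then too large. What we use instead is that \eqref{key} holds on a very large disc, while $H_t$ is close to $G$ on a small disc. Let $f$ be a polynomial and $0<r<1$. Suppose that $|f|^{1/p}\leq m_1$ on $|t|=r$ and $|f|^{1/p}\leq m_2$ on $|t|=N^\gamma$. Hadamard's three circles theorem then gives
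\begin{equation}\label{three-circles}
|f(1)|^{1/p}\leq m_1^{1-\theta}m_2^\theta,\qquad \theta=\frac{\log(1/r)}{\log(1/r)+\gamma\log N}.
\end{equation}
If $1/r$ and $m_2/m_1$ are at most powers of $\log N$, the right-hand side is at most $(1+o(1))m_1$.

Comparison with a Gaussian matrix through cumulants is the method of \cite{BH}, where the interpolation is real and the individual cumulant terms are estimated by trace inequalities. The idea of improving a crude bound by an inequality for polynomials in an auxiliary parameter is also central to \cite{CGTH}, where the parameter is $1/N$.

\section{Proof of the Moment Bound \eqref{key}}\label{sect-moments}
We use only one summation estimate. Since $d(ab,a'b')\geq\min\{|b-a'|,|b-b'|\}$,
\begin{equation}\label{row-sum}
\sum_{b=1}^N\phi(ab,\beta)\leq4\Lambda\qquad\text{for every index $a$ and every index pair $\beta$.}
\end{equation}
A matrix element of a power of $H_t$ is a sum over paths. We fix the starting point of the path and sum over its other vertices from last to first. In this order, only the second index of an index pair is ever summed. This is why $s>1$ suffices for an $N$-independent bound.

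\begin{example}
A crossing pairing contributes the term
\[
N^{-2}\sum_{a_2,\dots,a_5}|\kap{2}(a_1a_2,a_3a_4)\kap{2}(a_2a_3,a_4a_5)|
\]
to the bound on the absolute row sum of $\E H^4$ at $a_1$. By \eqref{row-sum}, summing over $a_5$ removes the second cumulant at the cost $4C_2\Lambda$. Summing over $a_4$ then removes the first at the same cost. The sums over $a_3$ and $a_2$ cancel the prefactor.
\end{example}

For higher cumulants, this procedure needs a tree in which every index pair other than the first is joined to an earlier one. The tree in \eqref{tree-decay} need not have this property. The following lemma is a multiplicative version of the comparison between greedy and optimal trees in the online Steiner tree problem \cite{IW}.

\begin{lemma}\label{greedy}
For all $\alpha_1,\dots,\alpha_k$ and every spanning tree $T$ on $\{1,\dots,k\}$,
\[
\prod_{\{i,j\}\in T}\phi(\alpha_i,\alpha_j)\leq k^{s(k-1)}\prod_{j=2}^k\sum_{i<j}\phi(\alpha_i,\alpha_j).
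\]
\end{lemma}

\begin{proof}
Let $\ell_1\geq\dots\geq\ell_{k-1}$ be the lengths of the edges of $T$ with respect to $d$. For $2\leq j\leq k$, put $r_j=\min_{i<j}d(\alpha_i,\alpha_j)$, and let $r_1^*\geq\dots\geq r_{k-1}^*$ be these numbers in decreasing order.

Fix $1\leq m\leq k-1$ and delete the $m-1$ longest edges of $T$. This leaves $m$ components, each of diameter at most $k\ell_m$ by the triangle inequality. Hence $r_j\leq k\ell_m$ unless $j$ is the smallest label in its component. One of the $m$ smallest labels is $1$, so at most $m-1$ of the numbers $r_2,\dots,r_k$ exceed $k\ell_m$. This means that $r_m^*\leq k\ell_m$. It follows that
\[
\prod_{j=2}^k(1+r_j)\leq k^{k-1}\prod_{m=1}^{k-1}(1+\ell_m).
\]
Raise this to the power $-s$ and use $(1+r_j)^{-s}\leq\sum_{i<j}\phi(\alpha_i,\alpha_j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{moment-bound}]
Identity factors do not change the norm, so assume that all $j_i\geq1$. By the Schur test, it is enough to bound the absolute row and column sums of the matrix in \eqref{key}. Assumptions (A1) and (A2) are invariant under transposition, so we only treat rows.

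\medskip
\noindent\underline{Step 1: Expansion.}
Fixing a row fixes the starting points of $m$ paths, of lengths $j_1,\dots,j_m$. List their edges as $\alpha_1,\dots,\alpha_j$, one path after another and each in its natural order. Write $\alpha_l=(a_l,b_l)$. Then $a_l$ is either a fixed starting point or equal to $b_{l-1}$, and the absolute row sum is at most
\[
\sum_{b_1,\dots,b_j}\big|\E[(H_t)_{\alpha_1}\cdots(H_t)_{\alpha_j}]\big|.
\]
Expand the expectation by \eqref{mom-cumu} and \eqref{cumu-Ht}, and fix $\pi\in\Pi_j$. For $l$ in a block $B\in\pi$, define
\[
u_l=\begin{cases}
|A_{\alpha_l}|,&|B|=1,\\
1,&|B|\geq2,\ l=\min B,\\
\sum_{i\in B,\,i<l}\phi(\alpha_i,\alpha_l),&\text{otherwise.}
\end{cases}
\]
By (A2) and Lemma~\ref{greedy}, the term indexed by $\pi$ has modulus at most $\prod_{B\in\pi}D_{|B|}\prod_{l=1}^ju_l$, where
\[
D_1=1,\qquad D_2=2^sC_2N^{-1},\qquad D_k=|t|^kC_kk^{s(k-1)}N^{-k/2}\quad(k\geq3).
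\]

\noindent\underline{Step 2: Summation.}
The factor $u_l$ depends only on $b_1,\dots,b_l$. In the three cases of its definition, $\sum_{b_l}u_l$ is at most $C_1$, $N$ and $4|B|\Lambda$, respectively, uniformly in $b_1,\dots,b_{l-1}$. Here we used (A1) and \eqref{row-sum}. Sum over $b_j,b_{j-1},\dots,b_1$ in this order. A singleton then contributes at most $C_1$, and a pair at most $2^{s+3}C_2\Lambda$. A block of size $k\geq3$ contributes at most
\[
|t|^kC_k(4k^{s+1})^{k-1}N^{1-k/2}\Lambda^{k-1}\leq N^{2\gamma k}\Lambda^{k/2}\Big(\frac\Lambda N\Big)^{k/2-1}\leq\Lambda^{k/2}.
\]
The first inequality uses admissibility. The second uses $\Lambda/N\leq N^{-12\gamma}$ and $k/2-1\geq k/6$.

Thus every partition contributes at most $(K_0\sqrt\Lambda)^j$, with $K_0=\max\{C_1,(2^{s+3}C_2)^{1/2}\}$. Since $|\Pi_j|\leq j^j\leq n^j$, this proves \eqref{key}.
\end{proof}

\section{Proof of Theorem~\ref{main}(b) and (c)}\label{sect-sharp}
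We begin with the known facts about Gaussian matrices that we need. Write $G=A+\sum_ig_iA_i$, with finitely many independent standard normal variables $g_i$ and Hermitian matrices $A_i$. Then $\cS[Y]=\sum_iA_iYA_i$. Set
\[
\sigma^2=\|\cS[1]\|,\qquad v^2=\big\|\big(N^{-1}\E[W_\alpha\overline{W_\beta}]\big)_{\alpha,\beta}\big\|,
\]
where the second norm is that of an $N^2\times N^2$ matrix. For any unit vector $(c_i)$, the Hilbert--Schmidt norm of $\sum_ic_iA_i$ is at most $v$. We bound both parameters by absolute row sums. For $\sigma$ we use \eqref{row-sum}. For $v$ we use that at most $8(r+1)$ index pairs lie at distance $r$ from a given one. This gives
\begin{equation}\label{sigma-v}
\sigma^2\leq4C_2\Lambda,\qquad v^2\leq\frac{8C_2}{N}\sum_{r=1}^{2N}r^{1-s}\leq CN^{1-\min\{s,3/2\}}.
\end{equation}
In particular, $\sigma+v\sqrt{\log N}\leq C\Psi_N$. If $s>1$, then $\sigma\leq C$ and $v\leq CN^{-c}$.

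Let $l_i$ be the creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$, and let $\tau$ be the vacuum state. We identify a matrix $Y$ with $Y\otimes1$ and put
\[
L=\sum_iA_i\otimes l_i,\qquad X=A+L+L^*.
\]
Note that $L^*YL=\cS[Y]$. The solution of \eqref{MDE} is $M(z)=(\mathrm{id}\otimes\tau)[(X-z)^{-1}]$. Since $\tau$ is faithful on the $C^*$-algebra generated by the operators $l_i+l_i^*$, we have $\Sigma_N=\spec X$. See \cite{HRS}, \cite[Ch.~9--10]{MS} and \cite[Sec.~4.1]{BBH} for these facts. In particular,
\begin{equation}\label{edge-bound}
\edge_N=\|X\|\leq\|A\|+2\sigma.
\end{equation}

We use the following results, in which $C$ is a universal constant.
\begin{itemize}
\item[(G1)] \cite[Thm.~2.1]{BBH} For $y\geq0$, with probability at least $1-e^{-y^2}$, every eigenvalue of $G$ is within $C(\sqrt{v\sigma}(\log N)^{3/4}+vy)$ of $\spec X$.
\item[(G2)] \cite[Thm.~2.8]{BBH} For $\rIm z>0$, we have $\|\E(G-z)^{-1}-M(z)\|\leq v^2\sigma^2(\rIm z)^{-5}$.
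\item[(G3)] \cite[Prop.~1.3 and Thm.~1.5]{BKNPW} We have $\E\|G-A\|\leq2\sigma+6v\sqrt{\log N}$.
\item[(G4)] \cite{Pisier} If $F$ is a real, locally Lipschitz function of $(g_i)$ with polynomial growth and $p\geq2$, then $\|F-\E F\|_{L^p}\leq C\sqrt p\,\big\||\nabla F|\big\|_{L^p}$.
\end{itemize}
The norm $\|G\|$ is a $v$-Lipschitz function of $(g_i)$. Hence (G3) and (G4) give
\begin{equation}\label{G-norm}
\|G\|_{L^p}\leq C\Psi_N\qquad\text{for }2\leq p=O(\log N).
\end{equation}
The full strength of (G3) is needed only for $s=1$. For $s>1$ one may use (G1) instead, and for $s<1$ the noncommutative Khintchine inequality.

\subsection{Removing the Factor $N^\epsilon$}
\begin{proof}[Proof of Theorem~\ref{main}(b)]
By \eqref{admissible}, there is $c_0>0$ such that the smallest even integer $p\geq c_0\log N$ is admissible. Consider $f(t)=N^{-1}\E\tr H_t^p$. For $|t|=1/p$, the bounds \eqref{apriori} and \eqref{G-norm} give
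\[
|f(t)|^{1/p}\leq\|H_t\|_{L^p}\leq\|G\|_{L^p}+p^{-1}\|Z\|_{L^p}\leq C\Psi_N.
\]
For $|t|=N^\gamma$, Proposition~\ref{moment-bound} gives $|f(t)|^{1/p}\leq Cp\Psi_N$. Apply \eqref{three-circles} with $r=1/p$. Since
\[
p^\theta\leq\exp\Big(\frac{(\log p)^2}{\gamma\log N}\Big)\leq2,
\]
we obtain $f(1)^{1/p}\leq C\Psi_N$. By \eqref{endpoints},
\begin{equation}\label{H-norm}
\|H\|_{L^p}\leq(Nf(1))^{1/p}\leq C\Psi_N.
\end{equation}
Markov's inequality yields $\P(\|H\|>K\Psi_N)\leq(C/K)^p\leq N^{-D}$ for $K=Ce^{D/c_0}$.
\end{proof}

\subsection{Excluding Outliers}
For the rest of Section~\ref{sect-sharp}, assume that $s>1$ and $\log C_k=o(k^2)$. By \eqref{admissible}, any $n=O(\log N)$ is then admissible for large $N$. Fix $0<\epsilon\leq1$ and $D>0$. By part (b) and \eqref{edge-bound}, there is a constant $K$ such that
\begin{equation}\label{choice-K}
\Sigma_N\subset[-K+1,K-1],\qquad\P(\|H\|>K)\leq N^{-D}.
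\end{equation}

Our test functions $h:[-K,K]\to\R$ may depend on $N$, but their supremum norms and Lipschitz constants are bounded uniformly in $N$. Bernstein's polynomials then provide a real polynomial $P$ with
\begin{equation}\label{approx}
|P-h|\leq\tfrac14\quad\text{on }[-K,K],
\end{equation}
whose degree is at most a constant $q\geq1$ and whose coefficients are bounded by a constant. For such a polynomial, a telescoping sum gives
\begin{equation}\label{lipschitz}
\|P(H_t)-P(G)\|\leq C|t|(1+\|G\|+\|Z\|)^q,\qquad|t|\leq1.
\end{equation}

\begin{lemma}\label{no-outliers}
With probability at least $1-2N^{-D}$, every eigenvalue of $H$ is within $\epsilon$ of $\Sigma_N$.
\end{lemma}

\begin{proof}
Apply \eqref{approx} to $h(y)=\min\{2,\,4\epsilon^{-1}(\dist(y,\Sigma_N)-\epsilon/2)_+\}$. Then $|P(y)|\leq1/4$ whenever $\dist(y,\Sigma_N)\leq\epsilon/2$. Also, $P(y)\geq1$ whenever $|y|\leq K$ and $\dist(y,\Sigma_N)\geq\epsilon$. Let $p$ be the smallest even integer with $2^p\geq N^{D+1}$, and put
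\[
f(t)=N^{-1}\E\tr P(H_t)^p.
\]
The integer $n=2qp$ is admissible, so $\|G\|_{L^n}+\|Z\|_{L^n}\leq Cp$ by \eqref{apriori}.

\medskip
\noindent\underline{Step 1: The small circle.}
By (G1) and \eqref{sigma-v}, we have $\|P(G)\|\leq1/4$ outside an event of probability $\exp(-N^c)$. Moreover, $\|P(G)\|_{L^{2p}}\leq Cp^q$. The Cauchy--Schwarz inequality gives
\[
\|P(G)\|_{L^p}\leq\tfrac14+Cp^q\exp\big(-N^c/(2p)\big)=\tfrac14+o(1).
\]
For $|t|=r:=p^{-q-1}$, it follows from \eqref{lipschitz} that
\[
|f(t)|^{1/p}\leq\|P(H_t)\|_{L^p}\leq\tfrac14+o(1)+Crp^q\leq\tfrac13.
\]

\noindent\underline{Step 2: The large circle.}
The polynomial $P^p$ has degree at most $qp$, and the absolute values of its coefficients sum to at most $C^p$. Applying \eqref{key} to each monomial gives $|f(t)|^{1/p}\leq Cp^q$ for $|t|=N^\gamma$.

\medskip
\noindent\underline{Step 3: Interpolation.}
In \eqref{three-circles} we have $\theta\leq C\log p/\log N$. Therefore
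\[
f(1)^{1/p}\leq\tfrac13(Cp^q)^\theta\leq\tfrac12
\]
for large $N$, and $\P(\|P(H)\|\geq1)\leq Nf(1)\leq N2^{-p}\leq N^{-D}$. If $\|P(H)\|<1$ and $\|H\|\leq K$, then no eigenvalue is at distance $\epsilon$ or more from $\Sigma_N$. The claim follows from \eqref{choice-K}.
\end{proof}

\subsection{Finding Eigenvalues Near Every Point of the Support}
We have not assumed a lower bound on the variances. The density of states may therefore give vanishing mass to a fixed neighborhood of a point of $\Sigma_N$, and convergence of normalized traces does not suffice. The next lemma shows that every point of $\Sigma_N$ is detected by a quadratic form of $M$, uniformly in the dimension. It is a quantitative relative of the characterizations of the support in \cite{AEK}. The factorization in its proof is of the kind used in \cite{Haagerup,Lehner}.

\begin{lemma}\label{visible}
Let $E\in\Sigma_N$, $\eta>0$ and $u=\eta^{-1}\|\rIm M(E+\ri\eta)\|$. Then
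\[
\eta^{-1}\leq4(1+\sigma^2u)^3\sqrt u.
\]
\end{lemma}

\begin{proof}
Write $z=E+\ri\eta$ and $M=M(z)$. From $L^*ML=\cS[M]$ and \eqref{MDE} we obtain
\begin{equation}\label{factorization}
(1+L^*M)M^{-1}(1+ML)=M^{-1}+L+L^*+\cS[M]=X-z.
\end{equation}
Put $V=1+\eta^{-1}\cS[\rIm M]$ and $b=1+\sigma^2u$. Since $\cS$ preserves positivity, $1\leq V\leq b$. The imaginary part of \eqref{MDE} reads $-\rIm(M^{-1})=\eta V$, and hence
\[
M^*VM=MVM^*=\eta^{-1}\rIm M.
\]
In particular, $\|M\|^2\leq u$. For both $Y=ML$ and $Y=M^*L$ we further get
\[
Y^*VY=\eta^{-1}\cS[\rIm M]=V-1\leq(1-b^{-1})V.
\]
Iterating this inequality gives $\|Y^m\|^2\leq b(1-b^{-1})^m$. By the Neumann series, $1+Y$ is invertible and $\|(1+Y)^{-1}\|\leq2b^{3/2}$. Since $1+L^*M=(1+M^*L)^*$, the identity \eqref{factorization} yields $\|(X-z)^{-1}\|\leq4b^3\sqrt u$. The left-hand side equals $\eta^{-1}$, because $X$ is self-adjoint and $E\in\spec X$.
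\end{proof}

\begin{lemma}\label{isotropic}
Let $P$ be a real polynomial of degree at most $q$ with coefficients bounded by a constant. Let $\bx$ be a deterministic unit vector and $\mu=\E\langle\bx,P(G)\bx\rangle$. Then
\[
\P\big(|\langle\bx,P(H)\bx\rangle-\mu|>1\big)\leq N^{-D}
\]
for large $N$, uniformly in $P$ and $\bx$.
\end{lemma}

\begin{proof}
Fix an even $p$, independent of $N$, and let $f(t)=\E[(\langle\bx,P(H_t)\bx\rangle-\mu)^p]$. In this proof $C$ may depend on $p$, but $c$ does not. By \eqref{G-norm} and \eqref{H-norm}, all fixed moments of $\|G\|$ and $\|Z\|$ are bounded. In particular, $|\mu|\leq C$. Thus $f(t)$ is a linear combination, with bounded coefficients, of the terms
\[
\big\langle\bx^{\otimes p},\E[H_t^{j_1}\otimes\dots\otimes H_t^{j_p}]\bx^{\otimes p}\big\rangle,\qquad0\leq j_i\leq q.
\]
Proposition~\ref{moment-bound} gives $|f(t)|\leq C$ for $|t|=N^\gamma$.

The gradient of $\langle\bx,P(G)\bx\rangle$ with respect to $(g_i)$ has length at most $Cv(1+\|G\|)^{q-1}$. By (G4) and \eqref{lipschitz},
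\[
|f(t)|^{1/p}\leq C(v+N^{-\gamma})\leq CN^{-c}\qquad\text{for }|t|=N^{-\gamma}.
\]
Now \eqref{three-circles} applies with $\theta=1/2$ and gives $f(1)\leq CN^{-cp/2}$. The random variable $\langle\bx,P(H)\bx\rangle-\mu$ is real, so Markov's inequality proves the claim once $p$ is chosen large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Since $\sigma\leq C$, Lemma~\ref{visible} provides an $\eta>0$, independent of $N$, such that
\[
\eta^{-1}\|\rIm M(E+\ri\eta)\|\geq\epsilon^{-2}+2\qquad\text{for all }E\in\Sigma_N.
\]
Fix $E\in\Sigma_N$ and put $z=E+\ri\eta$. Let $\bx$ be a unit eigenvector of $\rIm M(z)$ for its largest eigenvalue, and let
\[
h(y)=|y-z|^{-2}=\eta^{-1}\rIm(y-z)^{-1},\qquad y\in\R.
\]
By (G2), we have $\E\langle\bx,h(G)\bx\rangle\geq\epsilon^{-2}+2-o(1)$.

Choose $P$ as in \eqref{approx}. By (G1), $\P(\|G\|>K)\to0$. The function $h$ is bounded on $\R$, and $\|P(G)\|_{L^2}\leq C$ by \eqref{G-norm}. Therefore
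\[
\mu=\E\langle\bx,P(G)\bx\rangle\geq\epsilon^{-2}+\tfrac74-o(1).
\]
By \eqref{choice-K} and Lemma~\ref{isotropic}, with probability at least $1-2N^{-D}$,
\[
\langle\bx,h(H)\bx\rangle\geq\langle\bx,P(H)\bx\rangle-\tfrac14\geq\mu-\tfrac54\geq\epsilon^{-2}.
\]
On this event, $H$ has an eigenvalue $\lambda$ with $|\lambda-E|\leq|\lambda-z|\leq\epsilon$.

All estimates are uniform in $E$. Take a union bound over an $\epsilon$-net of $\Sigma_N$ with at most $2K/\epsilon+1$ points, and combine it with Lemma~\ref{no-outliers}. This gives $d_{\mathrm H}(\spec H,\Sigma_N)\leq2\epsilon$ with probability at least $1-CN^{-D}$. As $\epsilon$ and $D$ were arbitrary, the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{optimal}}\label{sect-optimal}
Let $J$ be the $N\times N$ matrix with all entries equal to one, and let $g$ be standard normal. Note that $\phi\geq(2N)^{-s}$.

For (i), take $W=N^{-s/2}gJ$. Perturbations of this form also appear in \cite[Rem.~3]{BMP}. All 2-cumulants equal $N^{-s}\leq2^s\phi$, the higher cumulants vanish, and $\|H\|=N^{(1-s)/2}|g|$. Finally, $\P(|g|>\sqrt{\log N})\geq N^{-1}$ for large $N$.

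For the other parts, we move one eigenvalue of a GOE matrix out of the spectrum without changing the low moments of the entries. That the top eigenvalue of an invariant ensemble can escape polynomials of low degree was shown, for a different ensemble, in \cite{BHJK}.

\subsection{Creating an Outlier}
Let $G_0$ be a GOE matrix, normalized by $N\E[(G_0)_{ab}(G_0)_{a'b'}]=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$. With probability tending to one, the distribution function of its eigenvalues differs from that of the semicircle law on $[-2,2]$ by at most $N^{-1/2}$, uniformly on $\R$. This is a weak form of the rigidity theorem of \cite{EYY}.

\begin{lemma}\label{outlier}
Let $N$ be large, let $2\leq n\leq(\log N)^2$ be an integer, and put $\zeta=N^{1/(8n)}$. There is a real symmetric random matrix $Y$ with the following properties.
\begin{itemize}
\item[(a)] The entries of $Y$ and $G_0$ have the same joint moments up to order $n$.
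\item[(b)] The variables $\tr Y^2$ and $\tr G_0^2$ have the same law.
\item[(c)] With probability $1-o(1)$, the number $\zeta+\zeta^{-1}$ is an eigenvalue of $Y$.
\end{itemize}
\end{lemma}

\begin{proof}
Label the eigenvalues $\lambda_1,\dots,\lambda_N$ of $G_0$ so that $\lambda_N$ is the one closest to zero. Let $\Omega$ be the event that every subinterval of $[-2,2]$ of length $n^{-2}/2$ contains at least $N^{1/2}+1$ eigenvalues. Such an interval has semicircle mass at least $cn^{-3}$, so $\P(\Omega)\to1$. In the first two steps we work on $\Omega$.

\medskip
\noindent\underline{Step 1: A bound on point evaluations.}
Let $U$ be the set of $\by\in\R^{N-1}$ with $|y_i-\lambda_i|<n^{-2}/4$ for all $i<N$. Let $Q$ be a real polynomial of degree less than $n$, and put $m_Q=\max_{[-2,2]}|Q|$. Markov's inequality for polynomials gives $|Q'|\leq n^2m_Q/2$ on $[-2,2]$. Hence $|Q|\geq m_Q/2$ on some subinterval of length $n^{-2}$. If $\by\in U$, this interval contains at least $N^{1/2}$ of the $y_i$.

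By the extremal property of the Chebyshev polynomials, $|Q(w)|\leq\zeta^{n-1}m_Q$ for real $w$ with $|w|\leq\zeta+\zeta^{-1}$. For such $w$ and for $\by\in U$, we conclude that
\[
|Q(w)|\leq2\zeta^{n-1}N^{-1/4}\Big(\sum_{i<N}Q(y_i)^2\Big)^{1/2}.
\]
By the Riesz representation theorem, there is a unique polynomial $R_{\by,w}$ of degree less than $n$ such that
\begin{equation}\label{reproducing}
\sum_{i<N}R_{\by,w}(y_i)Q(y_i)=Q(w)\qquad\text{whenever }\deg Q<n.
\end{equation}
It satisfies $|R_{\by,w}(y_i)|\leq2\zeta^{n-1}N^{-1/4}$ for all $i$. Its coefficients are obtained by inverting a Gram matrix, so they are smooth in $(\by,w)$.

\medskip
\noindent\underline{Step 2: Moving the eigenvalues.}
For $t\in[0,1]$, put $w(t)=(1-t)\lambda_N+t(\zeta+\zeta^{-1})$. Since $|\lambda_N|\leq2$, we have $|w|\leq\zeta+\zeta^{-1}$ and $|w'|\leq4\zeta$. Consider the differential equation
\[
y_i'(t)=-w'(t)R_{\by(t),w(t)}(y_i(t)),\qquad y_i(0)=\lambda_i,\qquad i<N.
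\]
As long as $\by(t)\in U$, we have $|y_i'|\leq8\zeta^nN^{-1/4}=8N^{-1/8}\leq n^{-2}/8$. The solution therefore exists and stays in $U$ up to time one. For $1\leq j\leq n$, the identity \eqref{reproducing} gives
\[
\frac{\mathrm d}{\mathrm dt}\Big(w^j+\sum_{i<N}y_i^j\Big)=jw'\Big(w^{j-1}-\sum_{i<N}R_{\by,w}(y_i)y_i^{j-1}\Big)=0.
\]
Thus $\tilde\lambda=(\by(1),w(1))$ and $\lambda=(\lambda_1,\dots,\lambda_N)$ have the same first $n$ power sums.

\medskip
\noindent\underline{Step 3: The matrix.}
Set $\tilde\lambda=\lambda$ outside $\Omega$. Then $\tilde\lambda$ is a measurable function of $\lambda$, by continuous dependence on the initial data. Let $O$ be an independent Haar orthogonal matrix and define $Y=O\diag(\tilde\lambda)O^T$. Properties (b) and (c) hold by construction.

Let $F$ be a polynomial of degree at most $n$ in the matrix entries. Then $\bx\mapsto\E F(O\diag(\bx)O^T)$ is a symmetric polynomial of degree at most $n$. It is therefore a function of the first $n$ power sums, and takes the same value at $\lambda$ and $\tilde\lambda$. Since $O\diag(\lambda)O^T$ has the law of $G_0$, this proves (a).
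\end{proof}

\subsection{Verifying the Cumulant Bounds}
\begin{proof}[Proof of Theorem~\ref{optimal}(ii)--(iv)]
Let $n=n_N\to\infty$ be integers with $n_N\leq(\log N)^2$ for large $N$. Take $Y$ from Lemma~\ref{outlier}, and $Y=G_0$ for the finitely many $N$ to which the lemma does not apply. With $g$ independent of $Y$, put
\[
W=\sqrt N\,Y+N^{-(s+2)/2}gJ.
\]
Then $\E W=0$ and
\[
\kap{2}(ab,a'b')=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}+N^{-s-2}.
\]
So the bounds on the 2-cumulants in \eqref{tree-decay} and \eqref{reker} hold. Moreover, $\sigma^2\leq1+2/N$ and $\|H-Y\|=N^{-(s+1)/2}|g|$. By \eqref{edge-bound} and Lemma~\ref{outlier}(c),
\begin{equation}\label{gap}
\edge_N\leq2+2/N,\qquad\P\big(\|H\|\geq\zeta+\zeta^{-1}-N^{-1/2}\big)\to1.
\end{equation}

The cumulants of order $3\leq k\leq n_N$ vanish by Lemma~\ref{outlier}(a). For $k>n_N$, part (b) of the lemma and Minkowski's inequality give
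\[
\|\sqrt N\,Y_{ab}\|_{L^k}^2\leq\|N\tr G_0^2\|_{L^{k/2}}\leq2kN^2.
\]
The coefficients in \eqref{def-cumu} have absolute sum at most $k^k$, and the Gaussian summand does not contribute. H\"older's inequality thus yields $|\kap{k}|\leq(k^2N)^k$. On the other hand, the product of $\phi$ over any spanning tree is at least $(2N)^{-sk}$, and that of $|\kap{2}|$ is at least $N^{-(s+2)k}$. Consequently, both \eqref{tree-decay} and \eqref{reker} hold for $k\geq3$ with
\begin{equation}\label{constants}
C_k=C_{\kappa,k}=\big(k^2(2N_k)^{s+3}\big)^k.
\end{equation}
Here $N_k$ is the largest $N$ for which the lemma was applied with $n_N<k$, and $N_k=1$ if there is none. It is finite because $n_N\to\infty$. It remains to choose $n_N$.

For (ii), take $n_N=\lfloor\min\{\epsilon_N^{-1/2},\sqrt{\log N}\}\rfloor$. Then $8\log\zeta\geq\max\{\sqrt{\epsilon_N}\log N,\sqrt{\log N}\}$. Hence $\zeta/N^{\epsilon_N}\to\infty$, and \eqref{gap} gives the claim.

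For (iii) and (iv), let $n_N$ be the largest $k$ with $k\omega_k\leq2(s+3)\log(2N)$, where $\omega_k=\omega$ in case (iv). If $k>n_N$, then $(s+3)\log(2N)<k\omega_k/2$. By \eqref{constants},
\[
\log C_k\leq2k\log k+\tfrac12\omega_kk^2\leq\omega_kk^2
\]
for large $k$. In case (iii) we have $n_N=o(\log N)$, so $\zeta\to\infty$. In case (iv) we have $\zeta\to\exp\big(\omega/(16(s+3))\big)>1$, so $\zeta+\zeta^{-1}$ converges to a number larger than $2$. In both cases the claim follows from \eqref{gap}.
\end{proof}

\end{document}
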